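# Essential Constraints in Finite Convex Integration

Claude

*Autonomous unpublished manuscript*

The values at $N$ points of the convex functions on $\mathbb R^d$ with prescribed subgradients at these points are described by $N(N-1)$ linear inequalities. We ask how many of them are needed in the worst case. For $d=2$ and $N\ge2$, the answer is exactly $\binom N2+2N-3$. For fixed $d\ge3$ and $N\to\infty$, the proportion needed tends to a limit between $1-\frac1{2r-1}$ and $1-\frac1{2r}$, where $r$ is the largest integer with $r+\log_2r\le d$. The upper value is attained for infinitely many $d$, including $3,4,5,7$ and $8$.

## 1. Introduction

Let $\{(x_i,x_i^*)\}_{i\in I}\subset\mathbb R^d\times\mathbb R^d$ be a cyclically monotone family of $N\ge2$ pairs. Lambert, Crouzeix, Nguyen and Strodiot [1] studied the convex functions $f$ with $x_i^*\in\partial f(x_i)$ for all $i$. The vectors $\lambda=(f(x_i))_{i\in I}$ arising from these functions form the polyhedron $\Lambda$ given by

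$$\lambda_j-\lambda_i\ \ge\ \langle x_i^*,x_j-x_i\rangle\qquad\forall\, i\ne j. \tag{S}$$

Once one value is fixed, the least and the greatest $f$ are obtained from two linear programs over $\Lambda$.

Some constraints of (S) may follow from the others. On the line, the $2N-2$ constraints between consecutive points suffice, which accounts for the explicit formulas of [1, Section 8]. If $x_i^*=x_i$ and the points are the vertices of a square, the four constraints along the diagonals can be dropped. Our question is the following:

$$\text{In dimension } d,\text{ how many constraints of (S) may be needed to define }\Lambda\,?$$

We write $E_d(N)$ for the least integer such that, for every cyclically monotone family of $N$ pairs, some subsystem of (S) with at most $E_d(N)$ constraints defines $\Lambda$.

Section 2 reduces the question to generic families and shows that $\rho_d=\lim_{N\to\infty}E_d(N)/N^2$ exists. Let $r_d$ be the largest integer $r$ with $r+\log_2r\le d$. In Sections 3 and 4 we prove that

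$$1-\frac1{2r_d-1}\ \le\ \rho_d\ \le\ 1-\frac1{2r_d}\qquad(d\ge3).$$

Thus, in any fixed dimension, a positive proportion of the constraints of every large family can be dropped. In the worst case this proportion is about $1/(2d)$ for large $d$. Section 5 gives infinitely many dimensions in which the upper bound is exact. For instance, $\rho_3=\rho_4=3/4$. In the other dimensions, the first of which is $6$, we do not determine $\rho_d$. Section 6 settles the plane completely:

$$E_2(N)=\binom N2+2N-3\qquad\text{for all }N\ge2.$$

To our knowledge, these numbers have not been studied before. Polyhedra defined by bounds on the differences $\lambda_j-\lambda_i$ are known as polytropes [2]. With arbitrary right-hand sides they can have $N(N-1)$ facets, so the issue is the restriction imposed by the dimension. Ford [3] describes sets of Kantorovich potentials by half-spaces of this kind in order to bound their diameter.

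The closest earlier work is Euclidean. When $x_i^*=x_i$, a constraint can be needed only along an edge of the Gabriel graph. This graph is planar for $d=2$ [4] and can have quadratically many edges for $d=3$ [5]. For the related problem of counting double-normal pairs, Pach and Swanepoel [6] showed that each class of a large complete multipartite graph uses up one direction. Kupavskii [7] then obtained the bound $r+\log_2r\le d$ on the number of classes. Section 3 borrows this scheme, together with the volume argument of Danzer and Grünbaum [8]. Section 4 uses the acute sets of Gerencsér and Harangi [9].

Two features distinguish our problem. Since $x_i^*$ is not tied to $x_i$, angles have no meaning and the upper bound needs an affine argument. Moreover, a constraint may be needed while the reverse one is not. Such one-sided constraints cause the quadratic growth in the plane.

We use the standard notation of convex analysis. In particular, $\operatorname{co}$ denotes the convex hull.

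## 2. The essential constraints

Set $c_{ij}=\langle x_i^*,x_j-x_i\rangle$. A *walk* is a sequence $P=(j_0,\dots,j_k)$ in which consecutive indices differ, and its *weight* is $c(P)=\sum_l c_{j_lj_{l+1}}$. It is a *path* if all its indices differ. It is a *cycle* if $k\ge2$ and $j_0=j_k$ is the only repetition. Cyclic monotonicity (CM) means that all cycles have nonpositive weight. We say that (CM) holds *strictly* if they all have negative weight.

**Definition 2.1.** Let $i\ne j$. A *detour* for $(i,j)$ is a path from $i$ to $j$ with at least two steps. The constraint $(i,j)$ is *essential*, written $i\to j$, if $c(P)<c_{ij}$ for every detour $P$.

**Lemma 2.2.** *Assume that (CM) holds.*

i) *Every subsystem of (S) that defines $\Lambda$ contains all the essential constraints.*

ii) *If (CM) holds strictly, then for all $i\ne j$ there is a path $P$ from $i$ to $j$, made of essential steps, with $c(P)\ge c_{ij}$. Hence the essential constraints define $\Lambda$.*

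**Proof.** i) Let $i\to j$. Replace $c_{ij}$ by a smaller number $c'_{ij}$ that still exceeds the weights of all detours. Cycles keep nonpositive weight. Let $\lambda_k$ be the largest modified weight of a walk from $i$ to $k$; it is attained by a path, and $\lambda_i=0$. Then $\lambda$ satisfies all the modified constraints, whereas $\lambda_j-\lambda_i=c'_{ij}<c_{ij}$.

ii) Every walk of maximal weight from $i$ to $j$ is a path. Take one with as many steps as possible. If one of its steps were not essential, replacing it by a suitable detour would give a walk of maximal weight with more steps. □

If (CM) holds strictly, (S) remains feasible when all $c_{ij}$ are slightly increased. Then $\Lambda$ has interior points, and the essential constraints correspond to its facets.

Call a family *generic* if (CM) holds strictly and any $d+1$ or fewer of the points $x_i$ are affinely independent.

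**Proposition 2.3.** *Every cyclically monotone family of $N$ pairs has at most $E_d(N)$ essential constraints, and some generic family has exactly $E_d(N)$. The ratio $E_d(N)/(N(N-1))$ is nonincreasing in $N$, so $\rho_d$ exists.*

**Proof.** The first assertion is Lemma 2.2 i).

Consider any cyclically monotone family, and a finite convex function $f$ with $x_i^*\in\partial f(x_i)$ for all $i$ [1, Theorem 3.4]. Its Moreau envelope $f_\varepsilon$ is convex and $C^1$, and $\nabla f_\varepsilon(x_i+\varepsilon x_i^*)=x_i^*$. Choose points $z_i$ in general position close to $x_i+\varepsilon x_i^*$, and set $z_i^*=\nabla f_\varepsilon(z_i)+\varepsilon z_i$. These are gradients of a strictly convex function, so the new family is generic.

The given family is therefore a limit of generic ones. Along a subsequence, the set of essential constraints and the paths of Lemma 2.2 ii) do not change. The inequalities $c(P)\ge c_{ij}$ pass to the limit, so the same set of constraints defines $\Lambda$ for the given family. This proves the second assertion.

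Finally, an essential constraint stays essential when a third index is deleted. Summing over the deleted index gives $(N-2)E_d(N)\le NE_d(N-1)$. □

Detours with two steps are governed by the identity

$$c_{ij}-c_{ik}-c_{kj}=\langle x_i^*-x_k^*,x_j-x_k\rangle. \tag{1}$$

Since $c_{ii}=0$, every generic family satisfies

$$\langle x_i^*-x_k^*,x_j-x_k\rangle>0\qquad\text{if }(i\to j\text{ or }i=j)\text{ and }k\notin\{i,j\}. \tag{2}$$

We attach two graphs on $I$ to a generic family. A pair $\{i,j\}$ is an edge of $G$ if both of its constraints are essential, and an edge of $Z$ if neither is. Writing $e(\cdot)$ for the number of edges, the number of essential constraints is

$$\binom N2+e(G)-e(Z). \tag{3}$$

**Remark 2.4.** In the setting of [1], put the initial condition at $x_i$. If $i\to j$, then $j$ has rank $2$. If $\{i,j\}$ is an edge of $G$, the gap $f^+(x_j)-f^-(x_j)$ equals $\langle x_j^*-x_i^*,x_j-x_i\rangle$, so estimate (7) of [1] is exact.

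## 3. An upper bound

We shall show that $G$ contains no large complete multipartite graph with more than $r_d$ classes. The first lemma provides one direction for each class.

**Lemma 3.1.** *Let $0<\delta\le1/2$ and let $t$ be sufficiently large in terms of $d$ and $\delta$. Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $A$ be a set of $t$ points. Assume that for all distinct $a,b\in A$ there is a linear form $v$ with*

$$v(a)<v(z)<v(b)\qquad\forall\,z\in K. \tag{4}$$

*Then there are $a,b\in A$ and an affine function $\psi$ such that*

$$|\psi|\le\delta\ \text{ on }K,\qquad\psi(a)=1,\qquad\psi(b)\ge1/\delta.$$

**Proof.** Set $R=4/\delta$ and $T=5/\delta^2$, and take $t>(2R+1)^d+(40T)^d$. Translate so that $0\in K$, and use the norm with unit ball $K-K$.

By (4), distinct points of $A$ are at distance greater than $1$. Hence at most $(2R+1)^d$ of them have norm at most $R$. The unit sphere is covered by $5^d$ sets of diameter at most $1$. So there is a set $A'\subset A$ with $|A'|>(8T)^d$ and

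$$\|a\|>R,\qquad\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le1\qquad\forall\,a,b\in A'. \tag{5}$$

For $a\in A'$, put $K_a=\operatorname{co}(K\cup\{a\})$. The sets $\frac12(a+K_a)$ lie in $C=\operatorname{co}(K\cup A')$. They are pairwise disjoint, because (4) gives

$$\max_{a+K_a}v=v(a)+\max_Kv<v(b)+\min_Kv=\min_{b+K_b}v.$$

Choose $a\in A'$ for which $K_a$ has the least volume. The Rogers–Shephard inequality [10] states that $\operatorname{vol}(L-L)\le\binom{2d}d\operatorname{vol}L$ for every convex body $L$. Therefore

$$\operatorname{vol}C\ge|A'|\,2^{-d}\operatorname{vol}K_a>(4T)^d\operatorname{vol}K_a\ge\operatorname{vol}\big(T(K_a-K_a)\big).$$

Since $K\subset K_a\subset K_a-K_a$, some $b\in A'$ lies outside $T(K_a-K_a)$. By separation, there is a linear form $\psi_2$ with $|\psi_2|\le1$ on $K_a$ and $\psi_2(b)>T$.

Let $\psi_1$ be a linear form of dual norm $1/\|a\|$ with $\psi_1(a)=1$. By (5), we have $|\psi_1|\le\delta/4$ on $K$ and $\psi_1(b)\ge0$. The form $\psi_0=\psi_1+\frac\delta4\psi_2$ thus satisfies

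$$|\psi_0|\le\delta/2\ \text{ on }K,\qquad\tfrac34\le\psi_0(a)\le\tfrac54,\qquad\psi_0(b)\ge\delta T/4.$$

Take $\psi=\psi_0/\psi_0(a)$. □

**Proposition 3.2.** *Let $r\ge2$ be an integer with $r>2^{d-r}$. There is an integer $t$ such that, for every generic family in dimension $d$, the graph $G$ contains no complete $r$-partite subgraph with classes of size $t$.*

**Proof.** Let $\delta>0$ be small in terms of $d$ and $r$, and take $t>d$ as in Lemma 3.1. The constants in $O(\delta)$ below depend only on $r$. Suppose that $A_1,\dots,A_r$ are the classes of such a subgraph.

i) *One direction for each class.* Fix $p$, and let $K$ be the convex hull of the points $x_j$ of the other classes. It has nonempty interior, since the family is generic. For distinct $i,k\in A_p$ and $j$ in another class, apply (2) to $k\to j$ and to $i\to j$. With $v=x_k^*-x_i^*$, this gives

$$\langle v,x_i\rangle<\langle v,x_j\rangle<\langle v,x_k\rangle.$$

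Lemma 3.1 yields two points $a_p,b_p$ of class $p$ and an affine function $\psi_p$ such that $\psi_p(a_p)=1$, $\psi_p(b_p)\ge1/\delta$, and $|\psi_p|\le\delta$ at all points of the other classes.

Let $\psi_p'$ be the linear part of $\psi_p$, and set

$$u_p=\frac{b_p-a_p}{\psi_p(b_p)-1}.$$

The denominator is at least $1/(2\delta)$, so

$$\psi_p'(u_p)=1,\qquad|\psi_p'(u_q)|\le4\delta^2\quad(q\ne p). \tag{6}$$

For small $\delta$, the matrix $(\psi'_p(u_q))$ is invertible. Hence $r\le d$, and the vectors $u_p$ span a subspace $U$ of dimension $r$.

ii) *Passing to the quotient by $U$.* Fix $p\ne q$. Let $a_p^*,a_q^*$ be the vectors paired with $a_p,a_q$ in the family, and let $\varphi=\langle a_q^*-a_p^*,\cdot\rangle$. By (2):

- $w:=\varphi(a_q)-\varphi(a_p)$ is positive;
- $\varphi\ge\varphi(a_p)$ at the points of every class other than $q$;
- $\varphi\le\varphi(a_q)$ at the points of every class other than $p$.

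Consequently,

$$\varphi(u_p)\ge0,\qquad\varphi(u_q)\le0,\qquad|\varphi(u_s)|\le2\delta w\quad(s\ne p,q). \tag{7}$$

There are unique numbers $\gamma_s$ such that the linear part of $\tilde\varphi=\varphi-\sum_s\gamma_s\psi_s$ vanishes on $U$. Multiply $\varphi$ by a positive constant so that $w+\sum_s|\gamma_s|=1$. Then (6) gives $\gamma_s=\varphi(u_s)+O(\delta)$, and (7) gives

$$|\gamma_p|=\gamma_p+O(\delta),\qquad|\gamma_q|=-\gamma_q+O(\delta),\qquad\gamma_s=O(\delta)\quad(s\ne p,q).$$

Also, $\tilde\varphi(a_s)=\varphi(a_s)-\gamma_s+O(\delta)$ for all $s$. It follows that

$$\tilde\varphi(a_q)-\tilde\varphi(a_p)=w+\gamma_p-\gamma_q+O(\delta)=1+O(\delta), \tag{8}$$

and, for $s\ne p,q$,

$$\begin{aligned}\tilde\varphi(a_s)-\tilde\varphi(a_p)&=[\varphi(a_s)-\varphi(a_p)]+|\gamma_p|+O(\delta),\\ \tilde\varphi(a_q)-\tilde\varphi(a_s)&=[\varphi(a_q)-\varphi(a_s)]+|\gamma_q|+O(\delta).\end{aligned}$$

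Both brackets are nonnegative. Hence

$$\max_s\tilde\varphi(a_s)-\min_s\tilde\varphi(a_s)=1+O(\delta). \tag{9}$$

iii) *Comparing volumes, as in* [8]. Let $\bar a_s$ be the image of $a_s$ in $\mathbb R^d/U$, and let $Q=\operatorname{co}(\bar a_1,\dots,\bar a_r)$. Choose $\theta\in(0,1/2)$, depending only on $d$ and $r$, with $r\theta^{d-r}>1$.

The $r$ sets $(1-\theta)\bar a_s+\theta Q$ lie in $Q$. The function $\tilde\varphi$ is defined on the quotient. By (8) and (9), its minimum on the $q$-th set exceeds its maximum on the $p$-th set by $1-2\theta+O(\delta)$. So the sets are pairwise disjoint for small $\delta$. Taking volumes in the affine hull of $Q$, we get

$$1\ge r\theta^{\dim Q}\ge r\theta^{d-r}>1,$$

a contradiction. □

**Theorem 3.3.** *For every $d\ge1$, $\ \rho_d\le1-\dfrac1{2r_d}$.*

**Proof.** The Erdős–Stone theorem [11] states that, for fixed $r,t\ge1$, a graph on $N$ vertices with no complete $(r+1)$-partite subgraph with classes of size $t$ has at most $(1-1/r+o(1))N^2/2$ edges. By Proposition 3.2, it applies to $G$ with $r=r_d$. The result follows from (3) and Proposition 2.3. □

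## 4. Construction of families with many essential constraints

To a finite set $B\subset\mathbb R^m$ we associate the family $\{(b,b)\}_{b\in B}$. Its weights are

$$c_{ab}=\tfrac12|b|^2-\tfrac12|a|^2-\tfrac12|a-b|^2,$$

so (CM) holds strictly. We shall replace some points of $B$ by clusters. As in [6], each cluster costs one new coordinate. Here that coordinate serves to rule out steps in one direction within the cluster, so that all steps in the other direction become essential.

**Lemma 4.1.** *Let $B\subset\mathbb R^m$ be finite with $|B|\ge2$, and let $V$ be a set of extreme points of $\operatorname{co}B$. Let $n_b$, $b\in B$, be positive integers with $n_b=1$ for $b\notin V$. Then there is a cyclically monotone family in dimension $m+|V|$, indexed by the pairs $(b,i)$ with $1\le i\le n_b$, such that:*

i) *$(b,i)\to(b,j)$ whenever $i<j$;*

ii) *$(a,i)\to(b,j)$ for all $i,j$, whenever $a\to b$ in the family associated to $B$.*

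**Proof.** For $b\in V$, choose $u_b$ with $\langle u_b,b-a\rangle>0$ for all $a\in B\setminus\{b\}$, and let $e_b$ be the corresponding basis vector of $\mathbb R^V$. For $b\notin V$, set $u_b=0$ and $e_b=0$. Define

$$x_{(b,i)}=\big(b-\varepsilon i\,u_b,\ R^{-2i}e_b\big),\qquad x^*_{(b,i)}=\big(b+\varepsilon i\,u_b,\ -R^{2i-1}e_b\big).$$

We first choose $\varepsilon>0$ small, and then $R$ large.

Let $\bar c$ denote the weights computed from the first $m$ coordinates. Then

$$c_{(a,i)(b,j)}=\bar c_{(a,i)(b,j)}+R^{-1}|e_a|^2-R^{2(i-j)-1}\langle e_a,e_b\rangle.$$

Call this step *backward* if $a=b$ and $i>j$. As $R\to\infty$, the weight of a backward step tends to $-\infty$, and every other weight tends to the corresponding $\bar c$. There are finitely many cycles and paths. So it suffices to prove the required strict inequalities for $\bar c$, and only for cycles and detours without backward steps.

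Such a walk $P$ projects to a walk $\pi(P)$ in $B$, obtained by forgetting the second indices and merging consecutive repetitions. As $\varepsilon\to0$, we have $\bar c(P)\to c(\pi(P))$. For small $\varepsilon$, this settles three cases.

- If $P$ is a cycle, it cannot stay in one cluster. Thus $\pi(P)$ is a nontrivial closed walk and has negative weight.
- If $P$ is a detour for a constraint in i) and leaves the cluster, the same holds, while the weight of the direct step tends to $0$.
- If $P$ is a detour for a constraint in ii) and $\pi(P)\ne(a,b)$, then $\pi(P)$ is a detour or contains a cycle. In both cases $c(\pi(P))<c_{ab}$.

Every remaining detour either moves forward in a single cluster, or moves forward in cluster $a$, jumps to cluster $b$, and moves forward there. It is reduced to the direct step by repeatedly deleting the middle term of one of the following triples. The increase of $\bar c$ is given by (1).

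| Triple | Condition | Increase of $\bar c$ |
|---|---|---|
| $(b,i),(b,k),(b,j)$ | $i<k<j$ | $\varepsilon^2(k-i)(j-k)\langle u_b,u_b\rangle$ |
| $(a,i),(a,k),(b,j)$ | $i<k$ | $\varepsilon(k-i)\langle u_a,a-b\rangle+O(\varepsilon^2)$ |
| $(a,i),(b,k),(b,j)$ | $k<j$ | $\varepsilon(j-k)\langle u_b,b-a\rangle+O(\varepsilon^2)$ |

A cluster that occurs twice in a triple comes from a point of $V$. Hence all these increases are positive for small $\varepsilon$. □

The next lemma supplies the set $B$. It adapts the perturbation of the cube in [9], allowing one vertex to be repeated.

**Lemma 4.2.** *Let $m,n\ge1$ and $2\le r\le2^m$. There are a set $B\subset\mathbb R^{m+1}$ of $n+r-1$ points and a subset $V\subset B$ of $r-1$ points such that every triangle of $B$ with a vertex in $V$ is acute.*

**Proof.** Choose $v_1,\dots,v_{n+r-1}\in\{-1,1\}^m$ such that $v_1=\dots=v_n$ and $v_n,\dots,v_{n+r-1}$ are distinct. Set

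$$\tau_i=\varepsilon^i,\qquad b_i=\Big(\big(1-\tfrac{\tau_i^2}{4m}\big)v_i,\ \tau_i\Big),\qquad V=\{b_i:i>n\}.$$

Let $i,j,k$ be distinct and not all at most $n$, with $i<j$. We show that $D=\langle b_i-b_k,b_j-b_k\rangle$ is positive for small $\varepsilon>0$.

The limit of $D$ is $\langle v_i-v_k,v_j-v_k\rangle\ge0$, so we may assume that this limit is zero. Then $v_i$ and $v_j$ differ from $v_k$ on disjoint sets of coordinates. Let $h_i$ and $h_j$ be the sizes of these sets. Expanding coordinate by coordinate gives

$$D=\frac{h_j}{2m}(\tau_i^2-\tau_k^2)+\frac{h_i}{2m}(\tau_j^2-\tau_k^2)+(\tau_i-\tau_k)(\tau_j-\tau_k)+O(\tau_i^4+\tau_k^4).$$

If $k<i$, then $D/\tau_k^2\to1-(h_i+h_j)/(2m)\ge1/2$. If $i<k$, then $D/\tau_i^2\to h_j/(2m)$. In this second case $h_j\ge1$, since $v_j=v_k$ would force $j,k\le n$, and hence $i\le n$. □

A set is called *acute* if any three of its points form an acute triangle. This includes sets of two points.

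**Theorem 4.3.** *Let $d\ge3$ and $r=r_d$. Then $\rho_d\ge1-\frac1{2r-1}$. If $\mathbb R^{d-r}$ contains an acute set of $r$ points, then $\rho_d\ge1-\frac1{2r}$.*

**Proof.** Suppose that all triangles of a set $B$ with vertex $b$ are acute, and let $a\in B\setminus\{b\}$. Then $b$ is the unique maximizer of $\langle b-a,\cdot\rangle$ on $B$, so it is an extreme point of $\operatorname{co}B$. Moreover, $a\to b$ and $b\to a$. Indeed, in any detour with endpoint $b$, deleting the neighbour of $b$ increases the weight by (1), and this can be repeated until the direct step remains.

Set $m=d-r$, so that $2\le r\le2^m$. Apply Lemma 4.1 to the sets of Lemma 4.2, with $n_b=2n$ for $b\in V$. The dimension is $(m+1)+(r-1)=d$, and there are $N=(2r-1)n$ pairs. The number of constraints that are not essential is at most

$$n(n-1)+(r-1)\binom{2n}2\le(2r-1)n^2=\frac{N^2}{2r-1}.$$

For the second assertion, take for $B=V$ the given acute set, with all $n_b=n$. The dimension is again $d$, and $N=rn$. At most $r\binom n2\le N^2/(2r)$ constraints are not essential.

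In both cases, let $n\to\infty$ and use Proposition 2.3. □

## 5. The gap between the two bounds

**Theorem 5.1.** *For every $d\ge3$,*

$$2r_d-1\ \le\ \frac1{1-\rho_d}\ \le\ 2r_d.$$

*In particular, $1/(1-\rho_d)=2d-2\log_2d+O(1)$. Equality holds on the right whenever $d\ge3$ has the form $2^m+m+1$ or $2^m+m+2$ with an integer $m\ge0$.*

**Proof.** The inequalities are Theorems 3.3 and 4.3, and $r_d=d-\log_2d+O(1)$. In the two special cases, $r_d$ equals $2^m$ and $2^m+1$ respectively, and $d-r_d=m+1$. By [9, Theorem 1], the space $\mathbb R^{m+1}$ contains an acute set of $2^m+1$ points (this is trivial for $m=0$). So the second part of Theorem 4.3 applies. □

The first values are as follows.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $r_d$ | 2 | 2 | 3 | 4 | 4 | 5 |
| $\rho_d$ | $3/4$ | $3/4$ | $5/6$ | in $[6/7,\,7/8]$ | $7/8$ | $9/10$ |

For $d=6$, the second construction would require four points in the plane forming an acute set, and there are none. The value of $\rho_6$ remains open.

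## 6. The particular case of two real variables

In the plane we can determine $E_2(N)$ for every $N$. We begin with a family that will turn out to be extremal.

**Example 6.1.** Let $I=\{0,1,\dots,N-1\}$ and $x_0=x_0^*=0$. For $i\ge1$, set

$$x_i=4^{-i}(1,\ i),\qquad x_i^*=4^i\Big(1-\tfrac{15}{16}i,\ \tfrac{15}{16}\Big).$$

For $i,j\ge1$ we have $\langle x_i^*,x_j\rangle=\mu(j-i)$, where $\mu(l)=4^{-l}(1+\frac{15}{16}l)$. Note that

$$\mu(0)=1,\qquad\mu(-1)=\tfrac14,\qquad0<\mu(l)<\tfrac12\ \ (l\ge1),\qquad\mu(l)<0\ \ (l\le-2).$$

Take $\lambda_0=0$ and $\lambda_i=1/2$ for $i\ge1$. The slacks $s_{ij}=\lambda_j-\lambda_i-c_{ij}$ are

$$s_{0j}=s_{i0}=\tfrac12,\qquad s_{ij}=1-\mu(j-i)\qquad(i,j\ge1,\ i\ne j).$$

They are all at least $1/2$. Hence (CM) holds, and every detour has total slack at least $1$. Every constraint with slack less than $1$ is therefore essential. These are the constraints involving $0$, those with $1\le i<j$, and those with $j=i-1\ge1$. Their number is

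$$2(N-1)+\binom{N-1}2+(N-2)=\binom N2+2N-3.$$

For the upper bound, fix a generic family in the plane and draw the edges of $G$ as segments between the points $x_i$. The first lemma extends the planarity of Gabriel graphs [4].

**Lemma 6.2.** *No two edges of $G$ cross.*

**Proof.** Suppose that $\{i,j\}$ and $\{k,l\}$ cross at

$$z=(1-s)x_i+sx_j=(1-t)x_k+tx_l.$$

By renaming the ends of each edge, we may assume that $0<s,t\le1/2$. Let $v=\langle x_k^*-x_i^*,\cdot\rangle$. By (2),

$$v(x_i)<v(x_k),\qquad v(x_j)<v(x_k),\qquad v(x_l)>v(x_i).$$

The first expression for $z$ then gives $v(z)<\frac12(v(x_i)+v(x_k))$, and the second gives the opposite inequality. □

**Lemma 6.3.** i) *If $\{a,b\}$ is an edge of $G$ and some $x_k$ is interior to the triangle $x_ax_bx_c$, then $\{a,c\}$ or $\{b,c\}$ is an edge of $Z$.*

ii) *Two vertices of $G$ have at most two common neighbours.*

**Proof.** i) We cannot have both $a\to b$ and $a\to c$. Otherwise, by (2), the affine function $\langle x_a^*-x_k^*,\cdot-x_k\rangle$ would be positive at the three vertices and zero at $x_k$. The same holds with $a,b,c$ permuted. Since $a\to b$ and $b\to a$, neither $(a,c)$ nor $(b,c)$ is essential. At least one of $(c,a)$ and $(c,b)$ is not essential either.

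ii) Suppose that $a$ and $b$ have three common neighbours. The three corresponding paths do not cross. Hence one common neighbour $k$ lies inside the quadrilateral $a,u,b,u'$ formed with the other two. By (2) with $i=u$, the path $a,u,b$ lies in an open half-plane whose boundary contains $x_k$. Along this path, the polar angle about $x_k$ changes by less than $\pi$ in absolute value. The same is true of the path $b,u',a$. But the total change around the quadrilateral is $\pm2\pi$, a contradiction. □

Write $G[J]$ for the subgraph of $G$ induced on $J\subset I$.

**Lemma 6.4.** *Let $|J|\ge2$, and let $w\in J$ have no $Z$-neighbour in $J$. Then $e(G[J])\le2|J|-2$. If $J$ contains two such vertices, then $e(G[J])\le2|J|-3$.*

**Proof.** For $k\in J\setminus\{w\}$, consider the half-line $\{x_k+t(x_k-x_w):t>0\}$. By genericity, it contains no vertex and meets no edge incident with $k$ or $w$. If it met another edge $\{a,b\}$ of $G[J]$, then $x_k$ would be interior to the triangle $x_ax_bx_w$. Lemma 6.3 i) would give $w$ a $Z$-neighbour in $J$.

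Thus every vertex other than $w$ lies on the unbounded face of $G[J]$. Join these vertices to a new vertex in that face. The resulting graph is planar, so

$$e(G[J])+|J|-1\le3(|J|+1)-6.$$

If there are two choices for $w$, all $|J|$ vertices lie on the unbounded face, and the bound improves by one. □

**Theorem 6.5.** *For every $N\ge2$,*

$$E_2(N)=\binom N2+2N-3.$$

**Proof.** Example 6.1 gives the lower bound. By (3) and Proposition 2.3, it remains to exclude a generic family with

$$e(G)\ge e(Z)+2N-2. \tag{10}$$

Assume (10). The second part of Lemma 6.4, with $J=I$, shows that $e(Z)\ge1$. Hence $e(G)\ge2N-1$, and the first part shows that $Z$ has no isolated vertex. So $e(Z)\ge N/2$.

On the other hand, $N\ge3$ and $G$ is planar, so $e(G)\le3N-6$ and $e(Z)\le N-4$. Therefore at least two components of $Z$ are trees, and each has at least two vertices. Choose leaves $w,w'$ in two such components, and let $u,u'$ be their respective $Z$-neighbours. Then $u\ne u'$.

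Lemma 6.4 applies to $w$ and $J=I\setminus\{u\}$. It gives $e(G)\le2N-4+\deg_Gu$. With (10), we obtain

$$\deg_Gu\ge e(Z)+2\ge N/2+2.$$

The same bound holds for $u'$. Each of $u$ and $u'$ thus has at least $N/2+1$ neighbours in $G$ among the other $N-2$ vertices. They have at least four common neighbours, contrary to Lemma 6.3 ii). □

## References

[1] D. Lambert, J.-P. Crouzeix, V. H. Nguyen, J.-J. Strodiot: Finite convex integration, J. Convex Analysis 11 (2004) 131–146.

[2] M. Joswig, K. Kulas: Tropical and ordinary convexity combined, Adv. Geom. 10 (2010) 333–352.

[3] W. Ford: Quantitative uniqueness of Kantorovich potentials, arXiv:2603.29595 (2026).

[4] D. W. Matula, R. R. Sokal: Properties of Gabriel graphs relevant to geographic variation research and the clustering of points in the plane, Geographical Analysis 12 (1980) 205–222.

[5] B. Chazelle, H. Edelsbrunner, L. J. Guibas, J. E. Hershberger, R. Seidel, M. Sharir: Selecting heavily covered points, SIAM J. Comput. 23 (1994) 1138–1151.

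[6] J. Pach, K. J. Swanepoel: Double-normal pairs in space, arXiv:1404.0419 (2014).

[7] A. Kupavskii: Number of double-normal pairs in space, arXiv:1412.4405 (2014).

[8] L. Danzer, B. Grünbaum: Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee, Math. Z. 79 (1962) 95–99.

[9] B. Gerencsér, V. Harangi: Acute sets of exponentially optimal size, arXiv:1709.03411 (2017).

[10] C. A. Rogers, G. C. Shephard: The difference body of a convex body, Arch. Math. 8 (1957) 220–233.

[11] P. Erdős, A. H. Stone: On the structure of linear graphs, Bull. Amer. Math. Soc. 52 (1946) 1087–1091.
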